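# A Short Proof of Global Convergence for Neural Network Training Based on Difference-of-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschernutter, Kraus and Feuerriegel (2024) introduced DCON, a block coordinate method that trains single hidden layer ReLU networks by difference-of-convex (DC) programming. Their main theorem states that its iterates have finite length and converge to a limiting-critical point. We give a short, self-contained proof based on one estimate for directional derivatives. The proof uses no formula for the limiting subdifferential, no nonsmooth Kurdyka-Łojasiewicz theory and no abstract convergence theorem. It also dispenses with their differentiability assumption, whose removal they left open. As a by-product, we obtain sharp worst-case convergence rates.

## 1 Introduction

Even with one hidden layer, training a ReLU network is a nonconvex and nonsmooth problem. A descent method makes the loss values converge, but the parameters need not follow. Guarantees for the whole parameter sequence are therefore harder to obtain.

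We consider samples $(x_j,y_j)\in\mathbb R^n\times\mathbb R$, $j=1,\dots,m$, and a network with $N$ hidden neurons and activation $\sigma=\max(\cdot,0)$. For $\gamma>0$, the task is to minimize over $\theta=(\alpha,W,b)$ the function

$$
\mathrm{RegLoss}_\gamma(\theta)=\frac1m\sum_{j=1}^m\Big(\sum_{l=1}^N\alpha_l\,\sigma(\langle w_l,x_j\rangle+b_l)-y_j\Big)^2+\frac\gamma m\Big(\|\alpha\|^2+\sum_{j,l}(\langle w_l,x_j\rangle+b_l)^2\Big). \tag{PNN}
$$

Tschernutter, Kraus and Feuerriegel (2024), henceforth TKF, designed the algorithm DCON for (PNN). It updates one neuron at a time by the DC algorithm (DCA) and then refits $\alpha$. Their Theorem 1 establishes global convergence under four assumptions. Here "global" refers to the arbitrary starting point, and the limit need not be a minimizer.

The difficulty is that a neuron which is stationary after its own update is disturbed by the later updates. TKF control this by constructing a small Fréchet subgradient at the end of each sweep. Such subgradients are unstable: $t\mapsto c\,\sigma(t)$ has one at the origin for $c\ge0$ and none for $c<0$. Their Assumption 4 postulates that the construction survives the disturbance.

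In this paper, we use the one-sided directional derivative instead. It is linear in $c$, so a small disturbance has a small effect whatever its sign. This leads to three contributions:

1. We prove the theorem of TKF from two short estimates and the gradient inequality for polynomials. We also prove the required case of that classical inequality by elementary means.
2. We remove their Assumption 4, which answers the first question in their concluding section.
3. We show that the loss converges at rate $O(k^{-2})$ and the parameters at rate $O(k^{-1/2})$, and that both rates are attained.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem and the algorithm, Section 5 proves convergence, and Section 6 concludes.

## 2 Background

Related work falls into (i) convergence proofs for block and DC methods, (ii) arguments based on slopes, and (iii) explicit Łojasiewicz exponents.

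***Block and DC methods:*** The only earlier proof of the theorem that we know is the original one. It passes through seven lemmas and four propositions in Section 5 of TKF. It also imports the theory of polyhedral DC programs, the Kurdyka-Łojasiewicz (KŁ) property of nonsmooth subanalytic functions (Bolte et al., 2007a), and the abstract convergence theorem of Attouch et al. (2013).

Among later works, Fatemi et al. (2026) bound stationarity residuals for multi-block DCA when the first convex component is differentiable. Le Thi et al. (2026) prove whole-sequence convergence of a single-block method by imposing a Łojasiewicz inequality on each of finitely many pieces. Neither result covers DCON.

Several of our steps are standard. The descent estimate for DCA is found in Pham Dinh and Le Thi (1997). The summation that yields finite length follows Absil et al. (2005) and Attouch and Bolte (2009), with constants made uniform as in Bolte et al. (2014).

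***Slopes:*** Lewis and Tian (2023) analyze descent sequences through slopes and derive the KŁ inequality by restricting to smooth strata; see also Bolte et al. (2007b). This is the approach closest to ours. Our strata are open subsets of linear spaces, so no stratification theorem is needed. It is also known that a small slope produces a small subgradient nearby (see Drusvyatskiy et al., 2015). Passing from blockwise to joint directional derivatives goes back at least to Tseng (2001). What we add is that DCON satisfies a slope estimate with no condition at the kinks.

***Explicit exponents:*** The exponent $3/4$ appears for Hadamard and square parametrizations in Ouyang et al. (2024) and Ouyang (2025), where it is derived from error bounds. Appendix A.3 uses the same mechanism. It combines an elimination of variables, as in Poon and Peyré (2022), with a special case of the error bound of Hoffman (1952).

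## 3 Optimization Problem

### 3.1 Problem Statement

Let $M\in\mathbb R^{m\times(n+1)}$ have rows $(x_j^T,1)$. We number the assumptions as TKF do.

**Assumption 1.** $M^TM$ is positive definite.

Neuron $l$ is then determined by its vector of preactivations $z_l=M(w_l,b_l)$, which ranges over $V=\operatorname{range}M\subseteq\mathbb R^m$. From now on we write $\theta=(\alpha,z_1,\dots,z_N)\in E=\mathbb R^N\times V^N$ and use the Euclidean norm of $E$. With $\sigma$ acting entrywise, $m\cdot\mathrm{RegLoss}_\gamma$ becomes

$$
F(\theta)=\|r(\theta)\|^2+\gamma\|\theta\|^2,\qquad r(\theta)=\sum_{l=1}^N\alpha_l\,\sigma(z_l)-y .
$$

This change of variables is linear and invertible. It replaces the norm by an equivalent one and transforms subgradients by its adjoint. Hence it preserves convergence, finite length, criticality, and the DCA steps and assumptions below.

### 3.2 Necessary Optimality Conditions

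**Definition 1 (Limiting-critical point).** We write $v\in\partial^FF(\theta)$, and call $v$ a Fréchet subgradient, if $F(\theta+d)\ge F(\theta)+\langle v,d\rangle-o(\|d\|)$ as $d\to0$. A point $\theta^*$ is *limiting-critical*, written $0\in\partial^LF(\theta^*)$, if there are $\tilde\theta^k\to\theta^*$ and $v^k\in\partial^FF(\tilde\theta^k)$ with $v^k\to0$. The usual requirement $F(\tilde\theta^k)\to F(\theta^*)$ holds by continuity.

Let $\sigma'(z;d)$ be the vector whose $j$-th entry is $d_j$, $\sigma(d_j)$ or $0$, according as the $j$-th entry of $z$ is positive, zero or negative. Then $\|\sigma'(z;d)\|\le\|d\|$, and $\sigma(z+d)=\sigma(z)+\sigma'(z;d)$ for all small $d$. For fixed $\theta$ and $d=(d_0,d_1,\dots,d_N)\in E$, expanding the squares gives

$$
F(\theta+d)=F(\theta)+F'(\theta;d)+O(\|d\|^2)\qquad(d\to0), \tag{1}
$$

with the one-sided directional derivative

$$
\begin{aligned}
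F'(\theta;d)&=\langle\nabla_\alpha F(\theta),d_0\rangle+\sum_{l=1}^NT_l(\theta;d_l),\\
T_l(\theta;d_l)&=\langle2\alpha_l\,r(\theta),\,\sigma'(z_l;d_l)\rangle+2\gamma\langle z_l,d_l\rangle .
\end{aligned} \tag{2}
$$

## 4 DCON Algorithm

### 4.1 Subproblems

Fix all blocks except $z_l$. Up to a constant, $F$ then equals $g_l(z_l)-h_l(z_l)$, where

$$
g_l(z)=\langle\beta^+,\sigma(z)\rangle+\alpha_l^2\|\sigma(z)\|^2+\gamma\|z\|^2,\qquad h_l(z)=\langle\beta^-,\sigma(z)\rangle,
$$

$$
\beta^\pm=\sigma(\mp2\alpha_ly)+\sum_{i\ne l}\sigma(\pm2\alpha_l\alpha_i)\,\sigma(z_i).
$$

Indeed, $\beta^+-\beta^-=2\alpha_l\big(\sum_{i\ne l}\alpha_i\sigma(z_i)-y\big)$. This is the decomposition of TKF, multiplied by $m$. Since $\beta^\pm\ge0$, both $g_l-\gamma\|\cdot\|^2$ and $h_l$ are convex on $V$.

A *DCA step* from $z$ selects $p\in\partial h_l(z)$ and moves to the point of $\partial g_l^*(p)$, that is, to the minimizer of $g_l-\langle p,\cdot\rangle$ on $V$. TKF compute this minimizer by a quadratic program. We allow any choice of $p$, which covers both their default choice and their restarts. For $\alpha_l=0$ the step returns $0$, as they prescribe.

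### 4.2 Pseudocode

**Algorithm 1 (DCON).** Fix $\mathcal K\ge1$ and any $\theta^0$. For $k=1,2,\dots$, obtain $\theta^k$ from $\theta^{k-1}$ by the following sweep.

1. Visit each neuron once, in any order. At neuron $l$, update $z_l$ by running DCA from its current value.
2. Replace $\alpha$ by the minimizer of $F$ over $\alpha$.

**Assumption 2.** Each DCA run converges to a point $z$ with $\partial h_l(z)\subseteq\partial g_l(z)$.

**Assumption 3.** Each DCA run reaches that point within $\mathcal K$ steps, restarts included.

## 5 Convergence Analysis

We state three conditions (Section 5.1), verify them (Section 5.2), and deduce the theorem (Section 5.3). The rates in Section 5.4 are not needed for the theorem.

### 5.1 Convergence Conditions

The *pattern* of $\theta$ is the array $s\in\{-1,0,1\}^{N\times m}$ of the signs of the entries of $z_1,\dots,z_N$. For each pattern $s$, define the linear spaces

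$$
V_l=\{v\in V: v_j=0\text{ whenever }s_{lj}=0\},\qquad E_s=\mathbb R^N\times V_1\times\dots\times V_N .
$$

Let $A_l:V_l\to\mathbb R^m$ keep the entries with $s_{lj}=1$ and set the others to zero. The points with pattern $s$ form an open subset of $E_s$, on which $F$ agrees with the polynomial

$$
P_s:E_s\to\mathbb R,\qquad P_s(\theta)=\Big\|\sum_l\alpha_lA_lz_l-y\Big\|^2+\gamma\|\theta\|^2 .
$$

Taking gradients within $E_s$, we therefore have

$$
F'(\theta;d)=\langle\nabla P_s(\theta),d\rangle\qquad\text{if $\theta$ has pattern $s$ and }d\in E_s. \tag{3}
$$

Put $\delta_k=\|\theta^k-\theta^{k-1}\|$. The conditions are as follows, with $a,\kappa>0$ independent of $k\ge1$.

> **(C1)** *Sufficient decrease:* $F(\theta^{k-1})-F(\theta^k)\ge a\,\delta_k^2$.
>
> **(C2)** *Small slope:* $F'(\theta^k;d)\ge-\kappa\,\delta_k\|d\|$ for all $d\in E$.
>
> **(C3)** *Gradient inequality:* For each $s$ and $\bar\theta\in E_s$, there are $\xi\in(0,1)$ and $C>0$ such that $|P_s(\theta)-P_s(\bar\theta)|^\xi\le C\|\nabla P_s(\theta)\|$ for all $\theta\in E_s$ near $\bar\theta$.

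### 5.2 Proof of Convergence Conditions

The first condition comes from the strong convexity supplied by the regularizer.

**Proposition 1 (Sufficient decrease).** *Under Assumptions 1 and 3, (C1) holds with $a=\gamma/\mathcal K$. Every point visited by the algorithm, also within a sweep, satisfies $\gamma\|\theta\|^2\le F(\theta^0)$.*

*Proof.* See Appendix A.1. ∎

The second condition is the main point. The term $T_l$ in (2) is nonnegative right after neuron $l$ is updated. For the rest of the sweep $z_l$ stays fixed, so only the coefficient $2\alpha_lr(\theta)$ changes, and this coefficient is Lipschitz on bounded sets.

**Proposition 2 (Small slope).** *Under Assumptions 1–3, (C2) holds.*

*Proof.* See Appendix A.2. ∎

The inequality in (C3) holds for every real analytic function in place of $P_s$ (Łojasiewicz, 1965), and this classical fact suffices for the theorem. To keep the paper self-contained, we also prove it directly for $P_s$.

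**Proposition 3 (Gradient inequality).** *(C3) holds, and one can always take $\xi=3/4$.*

*Proof.* See Appendix A.3. ∎

### 5.3 Global Convergence

The following is Theorem 1 of TKF with their Assumption 4 omitted.

**Theorem 1 (Global convergence of DCON).** *Suppose Assumptions 1–3 hold. For every starting point and every choice of the update orders, the iterates of Algorithm 1 satisfy $\sum_k\|\theta^{k+1}-\theta^k\|<\infty$ and converge to a point $\theta^*$ with $0\in\partial^L\mathrm{RegLoss}_\gamma(\theta^*)$.*

*Proof.* By Proposition 1, the iterates are bounded and $F(\theta^k)$ decreases to some $F_\infty\ge0$. Put $e_k=F(\theta^k)-F_\infty$.

*Step 1: The step length controls the loss.* If $\theta^k$ has pattern $s$, then (3) and (C2) with $d=-\nabla P_s(\theta^k)$ give $\|\nabla P_s(\theta^k)\|\le\kappa\delta_k$.

The cluster points of the iterates with pattern $s$ form a compact, possibly empty, subset of $E_s$ on which $P_s=F_\infty$. Cover it by finitely many open neighborhoods from (C3). These contain all but finitely many of the iterates with pattern $s$. There are finitely many patterns, and $e_k\le1$ eventually. Taking the largest exponent and constant that occur, we obtain $\xi\in(0,1)$ and $C>0$ with

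$$
e_k^{\,\xi}\le C\kappa\,\delta_k\qquad\text{for all large }k. \tag{4}
$$

*Step 2: Finite length.* Let $\Delta_k=e_k^{1-\xi}-e_{k+1}^{1-\xi}$. Concavity of $t^{1-\xi}$ gives $(1-\xi)(e_k-e_{k+1})\le e_k^\xi\Delta_k$, which also holds if $e_k=0$. With (C1) and (4), we get $\delta_{k+1}^2\le C_1\delta_k\Delta_k$ for large $k$, where $C_1=C\kappa/(a(1-\xi))$. The arithmetic-geometric mean inequality turns this into $2\delta_{k+1}\le\delta_k+C_1\Delta_k$. Summing over a finite range, cancelling, and letting the range grow yields

$$
\sum_{i>k}\delta_i\le\delta_k+C_1e_k^{1-\xi}\qquad\text{for all large }k. \tag{5}
$$

Thus the sequence has finite length and converges to some $\theta^*$.

*Step 3: Criticality.* Put $\varepsilon_k=\kappa\delta_k+1/k$, so that $\varepsilon_k\to0$. By (1) and (C2), there is $\eta_k\in(0,1/k]$ such that

$$
F(\theta^k+d)\ge F(\theta^k)-\varepsilon_k\|d\|\qquad\text{for }\|d\|\le\eta_k .
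$$

Let $d^k$ minimize $F(\theta^k+d)+2\varepsilon_k\|d\|^2/\eta_k$ over this ball. On the boundary, this function exceeds its value at $0$ by at least $\varepsilon_k\eta_k$. So $d^k$ is an interior minimizer, and Definition 1 gives

$$
v^k=-4\varepsilon_kd^k/\eta_k\in\partial^FF(\theta^k+d^k).
$$

Since $\theta^k+d^k\to\theta^*$ and $\|v^k\|\le4\varepsilon_k\to0$, we conclude that $0\in\partial^LF(\theta^*)$. ∎

### 5.4 Convergence Rates

The rates of TKF depend on a KŁ exponent, which they determine only at smooth limit points with an invertible Hessian. Proposition 3 gives rates with no condition on the limit.

**Proposition 4 (Worst-case rates).** *Under Assumptions 1–3,*

$$
F(\theta^k)-F(\theta^*)=O(k^{-2}),\qquad\|\theta^k-\theta^*\|=O(k^{-1/2}),
$$

*with constants that may depend on the run. Neither rate can be improved in general.*

*Proof.* See Appendix A.4. ∎

## 6 Conclusions and Future Work

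The slope estimate (C2) does two jobs. Along the subspace of the current pattern, it bounds the gradient of a polynomial and gives finite length. Over all directions, it gives criticality of the limit. Neither use requires the pattern to stabilize or a subgradient to exist at the iterates, which is why Assumption 4 is unnecessary.

Like TKF, we assume that the convex subproblems are solved exactly. Extending the argument to inexact solvers is a natural next step.

## A Convergence Analysis

### A.1 Proof of Proposition 1

A DCA step from $z$ to $\tilde z$ has $p\in\partial h_l(z)\cap\partial g_l(\tilde z)$. By convexity of $g_l-\gamma\|\cdot\|^2$ and of $h_l$,

$$
g_l(z)\ge g_l(\tilde z)+\langle p,z-\tilde z\rangle+\gamma\|z-\tilde z\|^2,\qquad h_l(\tilde z)\ge h_l(z)+\langle p,\tilde z-z\rangle .
$$

Adding these shows that the step lowers $F$ by at least $\gamma\|z-\tilde z\|^2$. By the triangle and Cauchy–Schwarz inequalities, a run of at most $\mathcal K$ steps lowers $F$ by at least $(\gamma/\mathcal K)\|z_l^k-z_l^{k-1}\|^2$.

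In $\alpha$, the function $F$ is quadratic with Hessian at least $2\gamma I$. So the last update lowers it by at least $\gamma\|\alpha^k-\alpha^{k-1}\|^2$. Summing over the blocks gives (C1). As $F$ never increases, $\gamma\|\theta\|^2\le F(\theta)\le F(\theta^0)$ at every visited point. ∎

### A.2 Proof of Proposition 2

Let $L>0$ be a common Lipschitz constant of the maps $c_l(\theta)=2\alpha_lr(\theta)$ on the ball from Proposition 1. Let $\hat\theta$ be the point reached in sweep $k$ just after neuron $l$ is updated. Then $\hat z_l=z_l^k$. Each block of $\hat\theta$ comes from $\theta^{k-1}$ or $\theta^k$, so $\|\theta^k-\hat\theta\|\le\delta_k$.

A finite convex function $f$ satisfies $f'(z;d)=\max_{p\in\partial f(z)}\langle p,d\rangle$ (Rockafellar, 1970, Theorem 23.4). Assumption 2 therefore gives $T_l(\hat\theta;d_l)=g_l'(z_l^k;d_l)-h_l'(z_l^k;d_l)\ge0$ for all $d_l\in V$. Hence

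$$
T_l(\theta^k;d_l)\ \ge\ T_l(\theta^k;d_l)-T_l(\hat\theta;d_l)\ =\ \big\langle c_l(\theta^k)-c_l(\hat\theta),\,\sigma'(z_l^k;d_l)\big\rangle\ \ge\ -L\delta_k\|d_l\| .
$$

Moreover, $\nabla_\alpha F(\theta^k)=0$ because $\alpha$ is updated last. Summing over $l$ in (2) gives (C2) with $\kappa=L\sqrt N$. ∎

### A.3 Proof of Proposition 3

This subsection replaces the appeal to Łojasiewicz's theorem. We first prove the case of Hoffman's bound that we need.

**Lemma 1.** *For every $B\in\mathbb R^{m\times N}$ there is $H>0$ such that each $x\in\mathbb R^N$ admits a vector $\tau$ with $B\tau=Bx$, $|\tau_l|\le|x_l|$ for all $l$, and $\|\tau\|\le H\|Bx\|$.*

*Proof.* Take $\tau$ of least norm subject to the first two requirements. Let $Q$ be the closed cone of vectors $v$ with $\operatorname{sign}v_l\in\{0,\operatorname{sign}\tau_l\}$ for all $l$. It contains no nonzero $v\in\ker B$, since $\tau-\varepsilon v$ would be feasible and shorter for small $\varepsilon>0$. By compactness of the unit sphere, $\|v\|\le H_Q\|Bv\|$ on $Q$ for some $H_Q$. Now $\tau\in Q$, and there are only finitely many such cones. ∎

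Write $P=P_s$. If $\nabla P(\bar\theta)\ne0$, the proposition follows by continuity, so assume $\nabla P(\bar\theta)=0$. Let $\theta=(\alpha,z)$ range over a sufficiently small neighborhood of $\bar\theta$ in $E_s$, and put $G=\|\nabla P(\theta)\|\le1$. We show that $P(\theta)-P(\bar\theta)=O(G^{4/3})$.

*Step 1: Eliminating $z$.* Put $t_l=\alpha_l^2$, $\bar t_l=\bar\alpha_l^2$ and $S(t)=\gamma I+\sum_lt_lA_lA_l^T$, where $A_l^T:\mathbb R^m\to V_l$ is the adjoint of $A_l$. Minimizing $P(\alpha,\cdot)$ is a ridge regression. Its solution is $z_l(\alpha)=\alpha_lA_l^TS(t)^{-1}y$, and its value is

$$
\psi(t)=\gamma\langle y,S(t)^{-1}y\rangle+\gamma\sum_lt_l .
$$

The function $\psi$ is smooth on a neighborhood of $\bar t$ in $\mathbb R^N$. Since $P(\alpha,\cdot)$ is quadratic with Hessian at least $2\gamma I$, we have $\|z-z(\alpha)\|\le G/(2\gamma)$. Taylor's formula, the chain rule and the local Lipschitz continuity of $\nabla P$ now give

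$$
P(\theta)=\psi(t)+O(G^2),\qquad2\alpha_l\,\partial_l\psi(t)=(\partial_{\alpha_l}P)(\alpha,z(\alpha))=O(G). \tag{6}
$$

At $\theta=\bar\theta$, this says $P(\bar\theta)=\psi(\bar t)$ and $\bar\alpha_l\lambda_l=0$, where $\lambda=\nabla\psi(\bar t)$.

*Step 2: Removing the linear part.* Put $\rho=S(\bar t)^{-1}y$, define $B\tau=\sum_l\tau_lA_lA_l^T\rho$, and let $u=B(t-\bar t)$. Then $S(t)^{-1}y=\rho-S(t)^{-1}u$. Using this identity twice,

$$
\langle y,S(t)^{-1}y\rangle=\langle y,\rho\rangle-\langle\rho,u\rangle+\langle u,S(t)^{-1}u\rangle .
$$

The first two terms are affine in $t$, and the last vanishes to second order at $\bar t$. Therefore

$$
\psi(t)=\psi(\bar t)+\langle\lambda,t-\bar t\rangle+D(t),\qquad D(t)=\gamma\langle u,S(t)^{-1}u\rangle ,
$$

and $D(t)$ lies between two fixed positive multiples of $\|u\|^2$.

If $\lambda_l\ne0$, then $\bar t_l=0$ and $\partial_l\psi(t)$ stays away from zero, so $\alpha_l=O(G)$ by (6). Thus $\lambda_l\alpha_l=O(G)$ and $\lambda_l(t_l-\bar t_l)=O(G^2)$ for every $l$, and (6) becomes

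$$
P(\theta)-P(\bar\theta)=D(t)+O(G^2),\qquad\alpha_l\,\partial_lD(t)=O(G). \tag{7}
$$

*Step 3: Bounding $D$.* Near $\bar t$ we have $|t_l-\bar t_l|\le t_l$, both when $\bar t_l=0$ and when $\bar t_l>0$. Lemma 1 with $x=t-\bar t$ gives $\tau$ with $B\tau=u$, $\|\tau\|\le H\|u\|$ and

$$
|\tau_l|\le\min\{\alpha_l^2,\,H\|u\|\}\le|\alpha_l|\sqrt{H\|u\|}.
$$

By (7), it follows that $\langle\nabla D(t),\tau\rangle=O(G\|u\|^{1/2})$. On the other hand, differentiating $D(t+\varepsilon\tau)=\gamma(1+\varepsilon)^2\langle u,S(t+\varepsilon\tau)^{-1}u\rangle$ at $\varepsilon=0$ gives

$$
\langle\nabla D(t),\tau\rangle=2D(t)+O(\|u\|^3)\ge D(t),
$$

because $u$ is small. Hence $\|u\|^2=O(G\|u\|^{1/2})$, that is, $\|u\|=O(G^{2/3})$. So $D(t)=O(G^{4/3})$, and (7) completes the proof. ∎

### A.4 Proof of Proposition 4

*Upper bounds.* By Proposition 3, (4) and (5) hold with $\xi=3/4$. Combining (4) with (C1) gives $c>0$ and $k_0\ge1$ such that

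$$
e_k+c\,e_k^{3/2}\le e_{k-1}\qquad\text{for }k>k_0 .
$$

Let $q_k=R^2/k^2$, where $R\ge6/c$ is so large that $e_{k_0}\le q_{k_0}$. For $k\ge2$ we have $q_k+cq_k^{3/2}\ge q_k(1+6/k)\ge q_{k-1}$. Since $t+ct^{3/2}$ is strictly increasing, induction gives $e_k\le q_k$ for $k\ge k_0$. Then $\delta_k=O(1/k)$ by (C1), and (5) yields

$$
\|\theta^k-\theta^*\|\le\delta_k+C_1e_k^{1/4}=O(k^{-1/2}).
$$

*Sharpness.* Take $N=n=1$, $m=2$, $(x_1,x_2)=(1,2)$, $y=(3/5,4/5)$ and $\gamma=1$. Then $V=\mathbb R^2$ and $\|y\|=1$. Start with $\alpha$ and both entries of $z$ positive, and put $\phi(t)=t/(1+t^2)$.

A DCA step uses $p=2\alpha y$ and returns $z=\phi(\alpha)y$. There $g_1$ and $h_1$ are differentiable with equal gradients, so Assumptions 1–3 hold. The iterates are

$$
z^k=\zeta_ky,\qquad\zeta_k=\phi(\alpha^{k-1}),\qquad\alpha^k=\phi(\zeta_k).
$$

The identity $\phi(t)^{-2}=t^{-2}+2+t^2$ shows first that $\alpha^k,\zeta_k\to0$ and then that both are asymptotic to $(4k)^{-1/2}$. Hence $\theta^*=0$ and $\|\theta^k\|\sim(2k)^{-1/2}$. Finally,

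$$
e_k=(\alpha^k\zeta_k)^2+(\alpha^k-\zeta_k)^2\ge(\alpha^k\zeta_k)^2\sim(4k)^{-2},
$$

so both rates are attained. ∎
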